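\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Bias}{\mathbf{Bias}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Sh}{\hat S_{mt}}
\newcommand{\Sb}{\bar S}
\newcommand{\dS}{\widehat{\partial_f^qS}_\kappa}
\newcommand{\dth}{\widehat{\partial_f^q\theta}_\kappa}
\newcommand{\pf}{\noindent{\em Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{A Direct Error Analysis of\\ Smoothed Multi-Taper Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the Riedel--Sidorenko variance formula for the
kernel smoothed multi-taper spectral estimate. It consists of one exact
identity and one H\"older estimate. With $N$ observations, $K$ tapers and
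bandwidth $h$, the relative error $(K/Nh)^{4/5}$ is reduced to $K/Nh$.
The second published error term is shown to be too small and is corrected.
The mean square error of the smoothed log-spectrum is then derived without
the covariance approximation that was originally assumed.
\end{abstract}

\section{INTRODUCTION}

Let $x=(x_1,\ldots,x_N)$ be observed from a real, zero mean, stationary
Gaussian sequence. Its spectral density $S$ is a $C^2$ function of period
one, with $0<S_{min}\le S\le S_{max}$. Riedel and Sidorenko \cite{RS}
estimate $S$, $\theta\equiv\ln S$ and their derivatives by applying a kernel
smoother to a multi-taper estimate or to its logarithm. Their analysis rests
on a variance formula \cite[Theorem 3.1]{RS}, which they obtain by splitting
the frequency range, treating the series as locally white, and truncating a
sum over lags. From this formula and a formal approximation for covariances
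of logarithms, they obtain the mean square error of the log-spectral estimate
\cite[Theorem 4.1]{RS}.

None of these approximations is needed. The tapers enter the exact variance
through a single sum of fourfold products, and this sum is a Lipschitz
function of its lags. The variance formula follows at once, under weaker
hypotheses. The method is the classical time domain calculation of Parzen
\cite{Parzen} and Brillinger \cite{Brillinger}, applied to the $K$ tapers
regarded as one vector valued taper.

Our statements depart from the printed ones where those cannot hold: the
remainder $(h/K)^2$ must be replaced (Corollary \ref{cor}), one bias
remainder needs an extra derivative, and the frequencies $0$ and $\frac12$
are exceptional (Remark 2).

Section \ref{TAP} collects the properties of the tapers. Section \ref{VAR}
proves the variance formula, and Section \ref{LOG} treats the logarithm.
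Section \ref{REM} discusses the hypotheses and earlier work, and Section
\ref{SUM} is a summary. The appendix contains the calculations for sinusoidal
tapers which are used in Section \ref{LOG}.

\section{PROPERTIES OF MULTI-TAPER ESTIMATORS}\label{TAP}

Put $e(t)=e^{2\pi it}$ and $w=K/N$. Frequency integrals run over one period,
$\|\cdot\|$ is the $L^2$ norm, and $|\cdot|$ is the Euclidean norm. Let
$\gamma_r=\Cov[x_{n+r},x_n]$, so that $S(\lambda)=\sum_r\gamma_re(-r\lambda)$.
The covariance matrix $\Sigma=[\gamma_{m-n}]$ has its eigenvalues in
$[S_{min},S_{max}]$. Since $\sum r^4\gamma_r^2<\infty$, the Cauchy--Schwarz
inequality gives
\[
\Gamma\equiv\sum_r(1+|r|)\,|\gamma_r|<\infty .
\]

Take real orthonormal tapers $\nu^{(1)},\ldots,\nu^{(K)}$ and weights
$\mu_k\ge0$ with sum one. (Remark 3 covers complex tapers and signed
weights.) Define $v_n=(\sqrt{\mu_k}\,\nu_n^{(k)})_{k\le K}\in\mathbb R^K$ for
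$1\le n\le N$, and $v_n=0$ for all other $n$. The multi-taper estimate
\cite{Thomson} is
\begin{equation}\label{mt}
\Sh(\lambda)=|y(\lambda;x)|^2,\qquad
y(\lambda;x)\equiv\sum_n v_nx_ne(-n\lambda).
\end{equation}
The taper factor in the variance formula is
\begin{equation}\label{M}
M\equiv\sum_n|v_n|^4
=\sum_{k,k'=1}^K\mu_k\mu_{k'}\sum_{n=1}^N|\nu_n^{(k)}|^2|\nu_n^{(k')}|^2 .
\end{equation}
Because $\sum|v_n|^2=1$, we have $M\ge1/N$. Our only regularity assumption on
the tapers is
\begin{equation}\label{T}
\varepsilon\equiv\Big(\frac1M\sum_{n=1}^{N-1}|v_{n+1}-v_n|^4\Big)^{1/4}
=\cO(K/N).
\end{equation}
By Minkowski's inequality, $\varepsilon\le2Cw$ whenever
\begin{equation}\label{T2}
|\nu_{n+1}^{(k)}-\nu_n^{(k)}|\le Cw\,\big(|\nu_n^{(k)}|+N^{-1/2}\big),
\qquad 1\le n<N .
\end{equation}
Thus (\ref{T}) follows from the case $m=1$ of the hypothesis
$\nu^{(k)}_{n+m}\simeq\nu^{(k)}_n[1+\cO(Km/N)]$ of \cite{RS}. The term
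$N^{-1/2}$ in (\ref{T2}) allows a taper to change sign. In particular,
(\ref{T2}) holds for the sinusoidal tapers
$\nu_n^{(k)}=\sqrt{2/(N+1)}\,\sin\frac{\pi kn}{N+1}$ of \cite{RSmb}.

\begin{lem}\label{shift}
For integers $a,b,c$, let
$T(a,b,c)=\sum_n\langle v_{n+a},v_n\rangle\langle v_{n+b},v_{n+c}\rangle$.
Then
\[
|T(a,b,c)-M|\le(9\varepsilon+2/N)\,M\,(|a|+|b|+|c|).
\]
\end{lem}

\pf By H\"older's inequality, for any shifts $i,j,l$,
\begin{equation}\label{Holder}
\sum_{n=1}^{N-1}|v_{n+1}-v_n|\,|v_{n+i}|\,|v_{n+j}|\,|v_{n+l}|\le\varepsilon M .
\end{equation}
Factoring the difference of fourth powers, we see that $|v_n|^4$ has total
variation at most $4\varepsilon M$ on $1\le n\le N$. Its mean there is $M/N$,
so $\max|v_n|^4\le(4\varepsilon+1/N)M$.

Now change one of $a,b,c$ by one. The change in $T$ is bounded by a sum
(\ref{Holder}) plus two end terms, each at most $\max|v_n|^4$. It is
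therefore at most $(9\varepsilon+2/N)M$. Finally, $T(0,0,0)=M$. \epf

Section \ref{VAR} needs nothing more. For the logarithm we also use precise
forms of three familiar facts about sinusoidal tapers \cite{RS,RSmb}. They
are proved in the appendix. Let $\Sb=\E\Sh$ and $Z=\Sh/\Sb$.

\begin{lem}\label{sine}
Take the sinusoidal tapers with $\mu_k=1/K$, and let $w\to0$.

{\rm(a)} $|v_n|^2\le2/N$ and $M=(1+\frac1{2K})/(N+1)$.

{\rm(b)} Let $\lambda$ stay bounded away from $0$ and $\pm\frac12$. There is
an orthogonal matrix $U_\lambda$ such that, in the standard normal
coordinates $\xi$ defined by $x=\Sigma^{1/2}U_\lambda\xi$,
\[
Z(\lambda)=\sum_{j=1}^{2K}\alpha_j\xi_j^2,\qquad\sum_j\alpha_j=1,\qquad
\alpha_j=\frac{1+\cO(w)}{2K}\quad\mbox{uniformly in $j$ and $\lambda$.}
\]

{\rm(c)} $\Sb$ is the convolution of $S$ with a probability density. If
$S^{(q+2)}$ has modulus of continuity $\cO(\omega)$, where $\omega(t)\ge t$,
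then in the $C^q$ norm
\[
\Sb=S+\frac{w^2}{24}S''+\cO\big(w^2\omega(w)+w^2/K\big).
\]
\end{lem}

\section{VARIANCE OF THE SMOOTHED ESTIMATE}\label{VAR}

Let the kernel $\kappa\not\equiv0$ be absolutely continuous on the line, with
support in $[-1,1]$ and $\kappa'\in L^2$. This includes the Lipschitz kernels
of \cite{RS}. Fix $f$ with $0<|f|<\frac12$ and set
\begin{equation}\label{est}
\dS(f)\equiv\int g_h(\lambda)\Sh(\lambda)\,d\lambda,\qquad
g_h(\lambda)\equiv\frac1{h^{q+1}}\,\kappa\Big(\frac{\lambda-f}h\Big),
\end{equation}
with $g_h$ extended periodically. Implied constants may depend on
$S,\kappa,q,f$ and the constant in (\ref{T}), but not on $N,K,h$.

\begin{thm}\label{main}
Assume {\rm(\ref{T})}. As $h\to0$ and $K/(Nh)\to0$,
\begin{equation}\label{var}
\Var\big[\dS(f)\big]=\frac M{h^{2q+1}}\int_{-1}^1\kappa(u)^2S(f+hu)^2du\
\Big[1+\cO\Big(\frac K{Nh}\Big)\Big].
\end{equation}
More generally, let $g$ be real, periodic and absolutely continuous, with
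$g'\in L^2$, and let $G(\lambda)=\frac12[g(\lambda)+g(-\lambda)]$. For every
$N$,
\begin{equation}\label{gen}
\Big|\Var\Big[\int g\Sh\Big]-2M\int G^2S^2\Big|
\le2\Gamma^2\Big(9\varepsilon+\frac2N\Big)M\,\|g\|\,\big(\|g\|+\|g'\|\big).
\end{equation}
\end{thm}

\pf Let $c_m$ be the Fourier coefficients of $G$; they are real and even. By
(\ref{mt}), $\int g\Sh=x^TAx$ with $A_{ij}=c_{i-j}\langle v_i,v_j\rangle$.
For a symmetric $A$ and Gaussian $x$, we have
$\Var[x^TAx]=2\sum A_{ij}A_{i'j'}\gamma_{i'-i}\gamma_{j'-j}$. Substituting
$(i,j,i',j')=(n+m,\,n,\,n+m+r,\,n+s)$ gives the exact identity
\begin{equation}\label{exact}
\Var\Big[\int g\Sh\Big]
=2\sum_{r,s}\gamma_r\gamma_s\sum_mc_mc_{m+r-s}\,T(m,m+r,s).
\end{equation}
Replace $T$ by $M$. Since
$\sum_mc_mc_{m+r-s}=\int G(\lambda)^2e((r-s)\lambda)\,d\lambda$, the right
side becomes $2M\int G^2S^2$. By Lemma \ref{shift}, the error is at most
\[
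2\Big(9\varepsilon+\frac2N\Big)M\sum_{r,s}|\gamma_r\gamma_s|
\sum_m(2|m|+|r|+|s|)\,|c_mc_{m+r-s}| .
\]
We have $\sum c_m^2\le\|g\|^2$ and $\sum(2\pi mc_m)^2\le\|g'\|^2$. By
Cauchy--Schwarz, the inner sum is at most
$\|g\|\,\|g'\|+(|r|+|s|)\|g\|^2$. This proves (\ref{gen}).

For small $h$, the functions $g_h(\lambda)$ and $g_h(-\lambda)$ have disjoint
supports. As $S$ is even, $2\int G^2S^2=\int g_h^2S^2$ when $g=g_h$. This is
at least $S_{min}^2\|g_h\|^2$, while $\|g_h'\|=\cO(\|g_h\|/h)$. Hence
(\ref{gen}) gives (\ref{var}). \epf

The proof uses neither the decay of the spectral windows, nor the order of
the kernel, nor $K\to\infty$. Factoring out $S(f)^2$ puts the result in the
form of \cite{RS}.

\begin{cor}\label{cor}
Under the hypotheses of {\rm(\ref{var})},
\begin{equation}\label{RSform}
\Var\big[\dS(f)\big]=\frac{\|\kappa\|^2S(f)^2M}{h^{2q+1}}
\Big[1+D(h)+\cO\Big(\frac K{Nh}\Big)\Big],
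\end{equation}
where
\[
D(h)\equiv\frac1{\|\kappa\|^2}\int_{-1}^1\kappa(u)^2
\Big(\frac{S(f+hu)^2}{S(f)^2}-1\Big)du .
\]
By Taylor's theorem, $D(h)=\cO(h)$, and $D(h)=\cO(h^2)$ if $\kappa$ is even
or odd.
\end{cor}

Theorem 3.1 of \cite{RS} has the same main term, with relative error
$\cO((K/Nh)^{4/5}+(h/K)^2)$. By (\ref{RSform}), that bound is valid if and
only if $D(h)$ satisfies it. {\em Thus the corollary yields the printed bound
in every case where it is true.} One such case is the tuning recommended in
\cite{RS}, $h\sim N^{-1/5}$ and $K\sim N^{8/15}$, with an even kernel.

The printed bound is not always true, because $D(h)$ does not decrease with
$K$. Take the sinusoidal tapers, $S(\lambda)=2+\cos2\pi\lambda$, $f=\frac14$
and $\kappa(u)=\frac34(1-u^2)_+$. Then $D(h)\sim\pi^2h^2/7$. For $h=N^{-1/5}$
and $K=\lfloor N^{1/5}\rfloor$, the relative error has exact order
$N^{-2/5}$, whereas the printed bound is $\cO(N^{-12/25})$.

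\section{ERROR OF THE SMOOTHED LOG ESTIMATE}\label{LOG}

In this section the tapers are sinusoidal, $\mu_k=1/K$, and $K\ge2$. The
kernel also has order $(q,p)$, with $p>q$. That is,
$\int u^m\kappa(u)\,du=q!\,\delta_{mq}$ for $0\le m<p$. We write
$B_p=\int u^p\kappa(u)\,du/p!$. With $\psi$ the digamma function, the
estimate of \cite{RS} is
\begin{equation}\label{logest}
\dth(f)\equiv\int g_h(\lambda)\big[\ln\Sh(\lambda)-\psi(K)+\ln K\big]d\lambda .
\end{equation}
The bias and variance predicted there are
\begin{align*}
b&\equiv B_p\,\theta^{(p)}(f)\,h^{p-q}
+\partial_f^q\big[\theta''(f)+\theta'(f)^2\big]\frac{K^2}{24N^2},\\
V&\equiv\frac{(K+\frac12)\psi'(K)\,\|\kappa\|^2}{Nh^{2q+1}} .
\end{align*}
The expression $b$ involves $p'=\max(p,q+2)$ derivatives, and $p'=p$ for all
the kernels used in \cite{RS}. Let $\omega(t)$ be $t$ plus the modulus of
continuity of $S^{(p')}$.

\begin{thm}\label{logthm}
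Let $S\in C^{p'}$ and $0<|f|<\frac12$. As $h\to0$ and $K/(Nh)\to0$,
\begin{align}
\Var\big[\dth(f)\big]&=V\Big[1+\cO\Big(\frac1K+\frac K{Nh}\Big)\Big],
\label{logvar}\\
\Bias\big[\dth(f)\big]&=b+\cO\Big(h^{p-q}\omega(h)+w^2\omega(w)
+\frac{w^2}{Kh^q}\Big).\label{logbias}
\end{align}
Consequently,
\begin{equation}\label{ease}
\E\big|\dth(f)-\partial_f^q\theta(f)\big|^2=b^2+V
+\big(h^{2(p-q)}+w^4+V\big)\,\cO\Big(\omega(h)+\frac1K+\frac K{Nh}\Big).
\end{equation}
\end{thm}

We use the Gaussian Poincar\'e inequality \cite{Chen}: if
$x\sim N(0,\Sigma)$, and $F$ is smooth with a gradient of polynomial growth,
then $\Var[F]\le\E[\nabla F^T\Sigma\nabla F]\le S_{max}\E|\nabla F|^2$.

\medskip
\pf Write $g=g_h$. Lemma \ref{sine}(a) and Parseval's identity give
\begin{equation}\label{Pars}
\int|y(\lambda;z)|^2d\lambda=\sum_n|v_n|^2z_n^2\le\frac2N|z|^2,
\qquad z\in\mathbb R^N .
\end{equation}

{\em One frequency.} Fix $\lambda$ in the support of $g$, and use the
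coordinates of Lemma \ref{sine}(b). Put
$Z_0=\frac1{2K}\sum_{j\le2K}\xi_j^2$ and $Z=Z_0(1+\eta)$. Then $\eta=\cO(w)$
uniformly in $\xi$. Since $\E[1/Z_0]=K/(K-1)$, and $\E[\xi_j^2/Z_0]=1$ by
symmetry,
\begin{equation}\label{mom}
\E[1/Z]=1+\cO(1/K+w),\qquad\E[\xi_j^2/Z]=1+\cO(w)\quad(j\le2K).
\end{equation}
The variable $\eta$ depends only on the direction of
$(\xi_1,\ldots,\xi_{2K})$, so it is independent of $Z_0$. The product
$Z_0\eta=\sum(\alpha_j-\frac1{2K})\xi_j^2$ has mean zero and variance
$\cO(w^2/K)$. Hence $\E\eta=0$ and $\E\eta^2=\cO(w^2/K)$. Expanding
$\ln(1+\eta)$ and using $\E\ln Z_0=\psi(K)-\ln K$, we get
\begin{equation}\label{Elog}
\E\ln Z=\psi(K)-\ln K+\cO(w^2/K).
\end{equation}

{\em Variance.} Up to a constant, the estimate is $L+F$, where
\[
L=\int gZ,\qquad F=\int gR,\qquad R=\ln Z-Z+1 .
\]
By Lemma \ref{sine}(c), $\Sb\ge S_{min}$, $\Sb'$ is bounded, and
$\Sb=S+\cO(w^2)$. Applying (\ref{gen}) to the weight $g/\Sb$ therefore gives
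\begin{equation}\label{L}
\Var[L]=M\|g\|^2\,[1+\cO(w/h)] .
\end{equation}

The derivative of $F$ along a unit vector $z$ is
\[
2\int\frac g{\Sb}\Big(\frac1Z-1\Big)\,
{\rm Re}\,\langle y(\lambda;x),y(\lambda;z)\rangle\,d\lambda .
\]
By Cauchy--Schwarz and (\ref{Pars}),
\[
|\nabla F|^2\le\frac8N\int\frac{g^2}{\Sb}\Big(\frac1Z-1\Big)^2Z .
\]
Since $\E[(1/Z-1)^2Z]=\E[1/Z]-1$, the Poincar\'e inequality and (\ref{mom})
give
\begin{equation}\label{F}
\Var[F]=\cO\big((1/K+w)\,\|g\|^2/N\big).
\end{equation}
(To have a smooth function, use $\ln(Z+t)$ in place of $\ln Z$ and let
$t\downarrow0$. The functions converge in $L^2$, and $(\frac1{Z+t}-1)^2Z$ is
dominated by $1/Z+Z$.)

For the cross term, fix $\lambda$ and write the quadratic form $L$ as
$\sum\ell_{ij}\xi_i\xi_j$ in the coordinates belonging to $\lambda$. By
(\ref{Pars}), $\ell_{jj}=\cO(\sup|g|/N)$. The variable $R(\lambda)$ is even
in each $\xi_j$ and involves only $j\le2K$, so only the corresponding
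diagonal terms of $L$ are correlated with it. Gaussian integration by parts
and (\ref{mom}) give
\[
\Cov[\xi_j^2,R(\lambda)]=\E\Big[\xi_j\frac{\partial R}{\partial\xi_j}\Big]
=2\alpha_j\big(\E[\xi_j^2/Z]-1\big)=\cO(w\alpha_j).
\]
Summing over $j$ and integrating over $\lambda$,
\begin{equation}\label{LF}
\Cov[L,F]=\cO\Big(\frac wN\sup|g|\int|g|\Big)=\cO\big(w\|g\|^2/N\big).
\end{equation}
Now $\|g\|^2=\|\kappa\|^2/h^{2q+1}$, and both $NM$ and $(K+\frac12)\psi'(K)$
equal $1+\cO(1/K)$. So (\ref{L})--(\ref{LF}) prove (\ref{logvar}).

{\em Bias.} By (\ref{Elog}), the mean of the estimate is
$\int g\ln\Sb+\cO(w^2/(Kh^q))$. By Lemma \ref{sine}(c),
\begin{equation}\label{lnS}
\ln\Sb=\theta+\frac{w^2}{24}\frac{S''}S+\rho,\qquad
\|\rho\|_{C^q}=\cO\big(w^2\omega(w)+w^2/K\big).
\end{equation}
For $\phi\in C^j$ with $q\le j\le p$, Taylor's theorem and the moment
conditions give
\[
\int g\phi=\phi^{(q)}(f)+\delta_{jp}B_p\phi^{(j)}(f)h^{p-q}
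+\cO\Big(h^{j-q}\sup_{|t|\le h}|\phi^{(j)}(f+t)-\phi^{(j)}(f)|\Big).
\]
Apply this to the three terms of (\ref{lnS}), with $j=p$, $p'-2$ and $q$
respectively. Since $S''/S=\theta''+\theta'^2$ and $w\le h$, we obtain
(\ref{logbias}).

Finally, $w^2/(Kh^q)=w/(Nh^q)=\cO(w\sqrt V)$. Squaring (\ref{logbias}) and
adding (\ref{logvar}) gives (\ref{ease}). \epf

\section{REMARKS}\label{REM}

1) The only earlier derivations of Theorem \ref{main} known to us are those
in \cite{RS} and its companion \cite{SR}. Both assume local whiteness, use
the decay of the Fourier transform of $\kappa$, and balance a lag cutoff
against an expansion of the tapers. That balance produces the exponent $4/5$.
Lemma \ref{shift} and the identity (\ref{exact}) replace all of these steps.
Section \ref{LOG} is longer than the corresponding derivation in \cite{RS},
because the approximations taken there as given are here proved or avoided.

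\medskip\noindent
2) When $S^{(p')}$ is Lipschitz, $\omega(h)=\cO(h)$. This relative error in
the term $h^{2(p-q)}$ is how we read the remainder $h^{2(p-q)+1}$ of
\cite[Theorem 4.1]{RS}. Continuity of $S^{(p)}$ does not give that rate. If
$(q,p)=(0,2)$, $\kappa\ge0$ and
$\theta(\lambda)=(\lambda-f)^2+|\lambda-f|^{5/2}$ near $f$, then the squared
kernel bias contains a term of exact order $h^{9/2}$.

The restriction on $f$, which is explicit in \cite{RSmb}, is also necessary.
At $f=0$ or $\frac12$, an even kernel has $G=g_h$, and (\ref{gen}) shows that
the variance doubles.

\medskip\noindent
3) For complex tapers or signed weights, define $v_n$ with $\sqrt{|\mu_k|}$.
Then
$A_{ij}={\rm Re}\big[\hat g_{i-j}\sum_k\mu_k\nu_i^{(k)}\overline{\nu_j^{(k)}}\,\big]$,
where $\hat g_m=\int g(\lambda)e(-m\lambda)\,d\lambda$. A product
$A_{ij}A_{i'j'}$ is real linear in each of four vectors $v_n$, and is bounded
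by $|\hat g_{i-j}\hat g_{i'-j'}|$ times the product of their norms. The proof
of Lemma \ref{shift} uses nothing else. Thus (\ref{gen}) still holds, with
$M$ given by the double sum in (\ref{M}), formed from $\mu_k$ on the left
side and from $|\mu_k|$ on the right.

Formula (\ref{var}) follows whenever these two values are comparable. This is
automatic for nonnegative weights. Some such proviso is needed for signed
weights: with the tapers $N^{-1/2}e(kn/N)$, the main term does not depend on
the weights, while the variance is in general unbounded in them.

\medskip\noindent
4) Condition (\ref{T}) holds for the Slepian tapers of bandwidth $w=K/N$
mentioned in \cite{RS}, with weights $\mu_k=\cO(1/K)$. These tapers are the
leading eigenvectors of $P_{mn}=\int_{-w}^we((m-n)u)\,du$. By (\ref{A2})
below, a vector in the span of the first $K$ sinusoidal tapers has at most
the fraction $\sin^2(\pi w/2)/\sin^2(\pi w)\le\frac12$ of its energy outside
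$[-w,w]$. By the minimax principle, the $K$th eigenvalue of $P$ is at least
$\frac12$. Hence
\[
\sum_{k\le K}|\nu_{n+1}^{(k)}-\nu_n^{(k)}|^2
\le2\int_{-w}^w|e(u)-1|^2du=\cO(w^3).
\]
So $|v_{n+1}-v_n|=\cO(wN^{-1/2})$, which implies (\ref{T}).

\medskip\noindent
5) For one taper of fixed shape, the variance formula is classical
\cite{Brillinger,Walden}; Amrein and K\"unsch \cite{AK} refine it for small
amounts of smoothing. Lemma \ref{shift} is a vector valued $\ell^4$ version
of Brillinger's estimate for products of shifted tapers of bounded variation
\cite{Brillinger}. The $\ell^4$ form keeps the constants uniform as $K$
grows, without a pointwise bound on the individual tapers. Error bounds for
the unsmoothed multi-taper estimate are given in \cite{AR,KRD}.

\medskip\noindent
6) Nonlinear functionals of a tapered periodogram are treated through
Edgeworth expansions by Janas and von Sachs \cite{JvS} and by Fa\"y
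\cite{Fay}. Klockmann and Krivobokova \cite{KK} approximate the covariance of
log-averaged periodograms at two frequencies. The Poincar\'e inequality lets
us avoid such joint distributions. Gaussian concentration has been applied to
smoothed periodograms before, for example in \cite{LR}.

\medskip\noindent
7) As in \cite{RS}, the factor $(K+\frac12)\psi'(K)$ differs from one by an
amount of the same order as the remainder. We do not claim that it gives the
true coefficient of $1/K$. Nor does Theorem \ref{logthm} cover $K=1$, the
case on which the improvement factor $(\pi^2/4)^{4/5}$ of \cite{RS} depends.

\section{SUMMARY}\label{SUM}

The variance of a smoothed multi-taper estimate is exactly the sum
(\ref{exact}). Replacing its taper factor by the value at zero lag gives the
Riedel--Sidorenko formula, with $S^2$ averaged against $\kappa^2$, at a
relative cost of $\cO(K/Nh)$. For the logarithm, the same bound handles the
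linear part, and the rest changes the variance by a relative amount
$\cO(1/K+K/N)$. The mean square error formula of \cite{RS} therefore holds,
in the form (\ref{ease}), with no formal approximation.

\section*{APPENDIX: CALCULATIONS FOR SINUSOIDAL TAPERS}

We prove Lemma \ref{sine}. Since $w\to0$, we may assume $2K\le N$.

(a) For $0\le n\le N$,
\[
|v_n|^2=\frac1{N+1}\Big(1-\frac1K\sum_{k=1}^K\cos\frac{2\pi kn}{N+1}\Big).
\]
On this range the cosines are orthogonal to each other and to the constants,
and each has squared norm $(N+1)/2$. Both claims follow.

(b) Put $s_k=\sin\frac{\pi k}{2N+2}\le\pi w/2$. The taper $\nu=\nu^{(k)}$,
extended by zero, satisfies
\begin{equation}\label{A1}
2\nu_n-\nu_{n+1}-\nu_{n-1}=4s_k^2\nu_n-\nu_1\delta_{n,0}-\nu_N\delta_{n,N+1}
\tag{A1}
\end{equation}
for all integers $n$. Let $\tau=\sum_ka_k\nu^{(k)}$, with $a$ a unit vector
in $\mathbb C^K$. Summation by parts gives
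\begin{equation}\label{A2}
\sum_n|\tau_{n+1}-\tau_n|^2=4\sum_k|a_k|^2s_k^2\le(\pi w)^2 .\tag{A2}
\end{equation}
For $Y=\sum_n\tau_nx_ne(-n\lambda)$ we have
\begin{align*}
\E|Y|^2&=\sum_r\gamma_re(-r\lambda)\sum_n\tau_{n+r}\bar\tau_n,\\
\E Y^2&=\sum_r\gamma_re(-r\lambda)\sum_n\tau_{n+r}\tau_ne(-2n\lambda).
\end{align*}
By (\ref{A2}), the first inner sum is within $\pi w|r|$ of one. Also by
(\ref{A2}), the sequence $\tau_{n+r}\tau_n$ has total variation at most
$2\pi w$. Summing by parts, the second inner sum has modulus at most
$\pi w/|\sin2\pi\lambda|$. Therefore
\[
\E({\rm Re}\,Y)^2=\tfrac12\big(\E|Y|^2+{\rm Re}\,\E Y^2\big)
=\tfrac12S(\lambda)+\cO(w).
\]
As $a$ varies, ${\rm Re}\,Y$ runs over all unit linear functionals of
$\sqrt K\,y(\lambda;x)$, viewed as a vector in $\mathbb R^{2K}$. So every
eigenvalue $\sigma_j$ of the covariance of this vector equals
$\frac12S(\lambda)+\cO(w)$. The singular value decomposition of
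$z\mapsto\sqrt K\,y(\lambda;\Sigma^{1/2}z)$ supplies $U_\lambda$ with
$K\Sh(\lambda)=\sum_{j\le2K}\sigma_j\xi_j^2$. Take
$\alpha_j=\sigma_j/\sum_i\sigma_i$.

(c) Let $V^{(k)}(u)=\sum_n\nu_n^{(k)}e(-nu)$ and
$W=\frac1K\sum_k|V^{(k)}|^2$. Then $W$ is an even probability density on
$[-\frac12,\frac12]$, and $\Sb(\lambda)=\int W(u)S(\lambda-u)\,du$. The
Fourier transform of (\ref{A1}) is
\[
4(\sin^2\pi u-s_k^2)\,V^{(k)}(u)=-\nu_1-\nu_Ne(-(N+1)u).
\]
The right side is $\cO(wN^{-1/2})$, and $\sin^2\pi u-s_k^2\ge u^2$ for
$w\le|u|\le\frac12$. On that range $W(u)=\cO(w^2/(Nu^4))$, so
\begin{equation}\label{A3}
\int_{|u|>w}u^2W(u)\,du=\cO(w^2/K).\tag{A3}
\end{equation}
By (\ref{A2}) and Parseval's identity,
\[
\int\frac{\sin^2\pi u}{\pi^2}\,W(u)\,du=\frac1{\pi^2K}\sum_ks_k^2
=\frac{w^2}{12}+\cO(w^4+w^2/K).
\]
The difference $u^2-\pi^{-2}\sin^2\pi u$ is $\cO(w^4)$ for $|u|\le w$ and
$\cO(u^2)$ elsewhere. By (\ref{A3}), the same expansion therefore holds for
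$\int u^2W$.

For $j\le q$, expand $S^{(j)}(\lambda-u)$ to second order in $u$. The
remainder is $\cO(w^2\omega(w))$ for $|u|\le w$ and $\cO(u^2)$ elsewhere.
Integrate against $W$. The linear term vanishes, the quadratic term gives
$w^2S^{(j+2)}(\lambda)/24$ up to the stated error, and (\ref{A3}) bounds the
tail. \epf

\end{document}
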